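# Encoding, cherry-picking, and nothing else: when explanations reveal all

Claude

*Autonomous unpublished manuscript*

## Abstract

An explanation that shows $k$ inputs is usually chosen by a method that has seen all of them, so its predictive power may come from the choosing. Puli, Nguyen, and Ranganath define encoding to isolate this effect, and take non-encoding explanations to show every informative input they use. We prove that this reading fails. On any task, after an exponentially small change to the label distribution, an explanation made entirely of noise can be exactly non-encoding and score almost optimally. The missing ingredient is cherry-picking, which we measure by the shift in the input distribution caused by imputing the unselected inputs. Our main theorem shows that there is no third mechanism. For independent or locally dependent inputs, a procedure that shows everything it reads can reproduce the predictive power of any explanation, up to an error linear in its encoding and its shift. For independent inputs the procedure reads $O(k^2)$ of them, whatever the dimension, and this order is optimal. The theorem also covers free-text rationales about $k$ inputs. Its proof yields GUIDE-X, which converts any explanation method into an exactly non-encoding one and gives an evaluation that stays sound under misestimation.

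## 1 Introduction

Feature attributions are commonly judged by how well the selected inputs predict the label. Such scores can be gamed, because a method that sees the whole input can signal its prediction through what it selects [1, 2]. Puli, Nguyen, and Ranganath [3] call this *encoding* and define it as a conditional dependence between the selection and the label. Their score STRIPE-X adds a penalty for this dependence to the predictive score EVAL-X [1].

The goal behind that definition is an explanation whose predictive power owes nothing to inputs it hides. Some methods meet this goal by construction: they read inputs one at a time, use only what they have read to decide what to read next, and show all of it [4, 5]. Most attribution methods do not work this way. This paper asks what conditions ensure that their predictive power could have been obtained this way.

This work makes the following contributions:

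- Shows that **non-encoding is not enough**. Position-based encoding with pure noise inputs can satisfy the definition exactly (Theorem 1).
- Defines the **imputation shift**, a label-free measure of cherry-picking.
- Proves that **encoding and shift account for all unearned predictive power** when dependence among the inputs is local (Theorem 2).
- Shows that both error terms, the quadratic size, and a restriction on dependence are **necessary** (Proposition 2).
- Develops **GUIDE-X**, which constructs non-encoding explanations from any method and evaluates the method through them (Theorem 3).

## 2 Explanations and the predictive power they earn

Let $q(x,y)$ be a distribution over inputs $x=(x_1,\dots,x_d)$ and a label $y\in\{0,1\}$, and let $\pi(x)=q(y=1\mid x)$. Each input takes finitely many values, and no bound below depends on how many. We write $\mathrm{TV}$ for the total variation distance between distributions, or between the laws of random variables.

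An **explanation** $c$ has a *selection* $v(c)\subseteq\{1,\dots,d\}$ and a *meaning* $[c]$, an event that depends only on the selected inputs. A subset explanation $c=(v,a)$ has meaning $\{x_v=a\}$. A rationale such as "the second test is higher than the first" has its literal meaning, and different wordings may share one meaning.

A **method** $e$ of size $k$ maps $x$ to one of finitely many explanations $c$, with $x\in[c]$ and $|v(c)|\le k$. It may use a random seed independent of $(x,y)$. Treating the seed as an extra, unselected input gives a deterministic method as in [3].

The **face value** of $c$ is $q(y=1\mid x\in[c])$, and EVAL-X is the expected log-likelihood of the label under it. The face value can differ from the posterior $q(y=1\mid c)$, which also uses the fact that the method chose $c$. To compare them, draw an **imputed input** $\tilde x\sim q(x\mid x\in[c])$ and a label $\tilde y\sim q(y\mid\tilde x)$. Define
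$$
\mathrm{enc}(e)=\mathrm{TV}\big((c,y),(c,\tilde y)\big)=\mathbb E\,\big|q(y=1\mid c)-q(y=1\mid x\in[c])\big|.
$$
A subset method is non-encoding in the sense of [3] exactly when $\mathrm{enc}(e)=0$. Its STRIPE-X and EVAL-X scores then both equal $-H(y\mid c)$.

A **reader** inspects inputs one at a time, choosing each from its seed and the values already seen. Its *state* $s=(S,a)$ lists the inputs read and their values. The final state is a subset explanation that contains everything used to produce it. Readers provide our benchmark.

**Definition 1 (Unearned power).** For a budget $T$, let
$$
\mathrm{gap}_T(e)=\inf\ \mathrm{TV}\big((c,y),(\hat c,y)\big),
$$
where the infimum is over readers that inspect at most $T$ inputs and then output a simulated explanation $\hat c$.

Any expected score $\mathbb E\,g(c,y)$ with $g\in[0,1]$, such as the accuracy of a predictor, is therefore available to a reader up to $\mathrm{gap}_T(e)$. The user is shown the state $s$. The variable $\hat c$ only witnesses that $s$ is as informative as $c$.

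### 2.1 Non-encoding explanations that reveal nothing

Append two blocks of coin flips to each image in a dog-versus-cat task. Show $k$ matching coins from the first block when a classifier says dog, and from the second when it says cat. This is position-based encoding.

Now impute the unselected coins. A typical block contains $k$ matching coins, but those $k$ coins together with fresh ones form a very lopsided block. The face value is therefore determined by inputs that almost never occur. If the label behaves suitably on those inputs, the face value equals the posterior.

**Theorem 1.** *Let $q_0(x^0,y)$ be any task. Let $M\in\{1,\dots,L\}$ be a message computed from $x^0$, possibly at random, that takes every value with positive probability and has $p_j=q_0(y=1\mid M=j)\in(0,1)$. Form $q_1$ by appending $L$ blocks of $2k-1$ independent fair $\pm1$ coins. Let $e$ select $k$ uniformly random coins among those in block $M$ that agree with that block's majority. Put $\beta=2\exp(-k/16)$ and suppose $2L\beta\le\min_j\min(p_j,1-p_j)$.*

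*Then there is a distribution $q$, with the same input distribution as $q_1$ and with $\mathrm{TV}(q,q_1)\le L\beta$, under which $e$ is non-encoding and $|q(y=1\mid c)-p_M|\le L\beta$.*

The proof is in Appendix B.1. Take $M$ to be a slightly noisy copy of $x^0$ and take $k$ large. The STRIPE-X score of $e$ is then arbitrarily close to optimal, at every penalty weight. Yet $e$ shows only coins, and all the coins together are within $L\beta$ of being independent of the label.

The same method encodes under $q_1$ whenever $M$ is informative. Telling $q$ from $q_1$ takes $\Omega(1/(L\beta))$ samples, which is exponential in $k$.

## 3 Formalizing cherry-picking

In Theorem 1, two distortions cancel. The position of the coins carries information that their values lack, and the choice of matching coins overstates what the values say. The quantity $\mathrm{enc}$ sees only the net effect. The second distortion can be measured separately.

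**Definition 2 (Imputation shift).** $\mathrm{shift}(e)=\mathrm{TV}(x,\tilde x)$.

The average face value is $\mathbb E\,\pi(\tilde x)$. So the shift is the largest amount, over all labels, by which the average face value differs from the base rate. It can be close to $1$ even though the imputation uses the true conditional distribution.

We also use the stronger measure
$$
\mathrm{leak}(e)=\mathrm{TV}\big((c,x),(c,\tilde x)\big),
$$
which quantifies the feature leakage of Oosterhuis, Lyu, and Anand [4]. By data processing, it bounds both $\mathrm{enc}(e)$ and $\mathrm{shift}(e)$. A reader's state has zero leak (Lemma 1).

**Proposition 1.** *For every $q$, a method has $\mathrm{enc}(e)=\mathrm{shift}(e)=0$ if and only if some method with zero leak has the same joint law of $(c,y)$. If $e$ is deterministic, then $\mathrm{leak}(e)=\Pr[e(\tilde x)\ne e(x)]$.*

The proof is in Appendix A.4.

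## 4 Accounting for unearned predictive power

The main theorem is stated in terms of how far the influence of one input extends.

**Definition 3 (Local dependence).** The inputs are *$(r,\tau)$-local* if every input $i$ has a neighborhood $N_i\ni i$ of size at most $r$ with the following property. After conditioning on any values of any inputs, further conditioning on a value of $x_i$ changes the joint law of the inputs outside $N_i$ by at most $\tau$ in total variation. Only conditions of positive probability are considered.

This is a form of strong spatial mixing, and it places no restriction on $\pi$. Independent inputs are $(1,0)$-local. Uniformly mixing Markov chains are local with $r=O(\log(1/\tau))$ (Appendix B.3).

**Theorem 2.** *Suppose the inputs are $(r,\tau)$-local. For every method $e$ of size $k$ and every $\varepsilon>0$, the budget $T=2k^2r/\varepsilon^2$ gives*
$$
\mathrm{gap}_T(e)\ \le\ \mathrm{enc}(e)+5\,\mathrm{shift}(e)+k\tau+\varepsilon .
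$$
*One reader, depending only on $e$, $\varepsilon$, and the input distribution, achieves this bound for all labels.*

The proof is in Appendix A.2, which also allows a global latent variable that can be recovered from few inputs.

The intuition has two parts. First, the reader repeatedly samples a plausible explanation and reads the inputs around it. Whenever the sample overlaps the unread part of the actual explanation, that part shrinks. This can happen at most $k$ times, so overlaps soon become rare.

Second, explanations that rarely overlap cannot cancel one another's shift. Imposing an explanation that favors label $0$ adds evidence for $0$ but removes almost none of the evidence for $1$. If either group of explanations moves the input distribution, their mixture must move it too. A small shift therefore means that the unread part of the explanation barely affects its face value.

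The theorem transfers to log-likelihood scores. Let $h$ denote the binary entropy.

**Corollary 1.** *Let $\eta\le1/2$ be the bound in Theorem 2. There is a reader inspecting at most $T$ inputs whose state is exactly non-encoding and has STRIPE-X score at least $\text{EVAL-X}(e)-h(\eta)$.*

### 4.1 Can the bound be improved?

Each ingredient of Theorem 2 is needed.

**Proposition 2.** *There are tasks and subset methods with the following properties. The inputs are independent in (a)–(c).*

*(a) For any $\alpha\in(0,1]$ and any $T$: size $1$, $\mathrm{shift}=0$, and $\mathrm{gap}_T\ge\mathrm{enc}=\alpha/2$.*

*(b) For any $\alpha\in(0,1]$ and any $T$: size $O(\log(2/\alpha))$, $\mathrm{enc}=0$, $\mathrm{shift}\le\alpha$, and $\mathrm{gap}_T\ge\alpha/3$.*

*(c) For any $C\ge1$, some $\varepsilon>0$, and all large $k$: size $k$, $\mathrm{enc}=0$, and $\mathrm{gap}_{k^2/4}>C\cdot\mathrm{shift}+\varepsilon$.*

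*(d) For any $r$: $(r,0)$-local inputs, size $1$, $\mathrm{leak}=0$, and $\mathrm{gap}_{r/2}\ge1/4$.*

The proof is in Appendix B.2. Part (c) uses majority vote and shows that the quadratic budget remains necessary if the constant $5$ is replaced by any other.

### 4.2 GUIDE-X: constructing and scoring non-encoding explanations

The reader in Theorem 2 samples from a posterior that may be expensive to compute. The following variant needs only the method, an imputation model, and the neighborhoods.

> **GUIDE-X.** Set $R=\lceil 2k/\varepsilon^2\rceil$ and draw $t$ uniformly from $\{0,\dots,R-1\}$. Start with no inputs read.
>
> 1. Repeat $t$ times: impute the unread inputs given those read, and run $e$ on the result. For each unread input $i$ that $e$ selects, read the real inputs in $N_i$.
> 2. Impute once more and run $e$ to obtain $\hat c$.
>
> Show everything that was read. Given a score $g\in[0,1]$, assign $e$ the value $\mathbb E\,g(\hat c,y)$.

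The method $e$ decides where to look, but it never sees a real input that is not shown.

**Theorem 3.** *GUIDE-X calls $e$ at most $R$ times and reads at most $T=2k^2r/\varepsilon^2$ inputs.*

*(a) For every distribution, method, and imputation model, the explanation shown has zero leak. The value assigned to $e$ is attained by a reader with budget $T$.*

*(b) If the inputs are $(r,\tau)$-local and the imputations are drawn from $q$, then for every label*
$$
\mathrm{TV}\big((c,y),(\hat c,y)\big)\le 6\,\mathrm{leak}(e)+k\tau+\varepsilon .
$$
*If $e$ is also deterministic, then $\Pr[\hat c\neq e(x)]$ is at most twice this bound.*

The proof is in Appendix A.3. By (a), encoding, cherry-picking, and a misestimated imputation model cannot raise the value above what a reader can achieve. By (b), a method with small leak keeps its score. The value is the mean of a bounded variable, so $O(1/\varepsilon^2)$ labeled examples estimate it to within $\varepsilon$. For deterministic methods, Proposition 1 makes the leak equally easy to estimate: impute, explain again, and check whether the explanation changed.

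## 5 Discussion

Non-encoding makes face values calibrated, but calibration can result from two distortions that offset each other. Under local dependence, controlling the imputation shift as well guarantees that the predictive power is available to a procedure that hides nothing.

**More related work.** Zero leak is the missing-at-random condition of Rubin [6]. Grünwald and Halpern [7] study its analogue for conditioning on general events. Oosterhuis et al. [4] prove that sequential unmasking has no leakage and conjecture that it describes all leakage-free selection under full support. Robins and Gill [8] found missing-at-random mechanisms with no sequential description. Theorem 2 proves an approximate form of the conjecture, for predictive power and with a larger budget.

The closest mathematical results compare certificates with decision trees. Repeatedly reading certificates that intersect the true one is a classical argument [9, 10], and sampling them from a posterior is Thompson's idea [11]. For product distributions, Smyth [12] proved an approximate quadratic relation using a correlation inequality of Kahn, Saks, and Smyth [13]. Harsha et al. [14] and Gavinsky et al. [15] proved quadratic relations for the partition and corruption bounds. Blanc, Lange, and Tan [16] use Smyth's theorem to compute short explanations. These results concern a fixed Boolean function computed with small error on independent inputs. Theorem 2 gives an additive guarantee for all noisy labels at once and allows dependent inputs. Its new step is Lemma 3.

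Theorem 1 is related to attacks that alter a model away from the data [17], and to the observation of Wäldchen et al. [18] that rare inputs can control a feature's apparent precision. Here the effect survives exact conditional imputation and produces exact non-encoding.

**Limitations and the future.** The results are theoretical and are stated for binary labels. Natural images and text need not be local with small $r$. Proposition 2(d) shows that some restriction on dependence is unavoidable, and the weakest useful one remains to be found. The efficient guarantee in Theorem 3 assumes small leak, which is stronger than the hypothesis of Theorem 2. Rationales are covered only when they have a specified literal meaning involving at most $k$ inputs. We do not know the optimal dependence of the budget on $\varepsilon$.

## A Theoretical details

For a state $s=(S,a)$ of positive probability, let $\mu_s=q(x\mid x_S=a)$. We write $\mu(f)$ for the expectation of $f$ under $\mu$, and $\mu(f\mid[c])$ for its expectation given the event $[c]$. Relative to the state, let
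$$
U(c)=v(c)\setminus S,\qquad N(c)=\bigcup_{i\in U(c)}N_i .
$$

### A.1 Helpful lemmas and their proofs

**Lemma 1.** *Let $(c,x)$ have any joint law, and run a reader on $x$ with an independent seed. Conditioning $(c,x)$ on the final state being $(S,a)$ is the same as conditioning it on $x_S=a$. In particular, a reader's state has zero leak.*

*Proof.* Fix the seed. If the run on some input ends in $(S,a)$, then so does the run on every input with $x_S=a$, since the reader sees the same values at each step. The probability of ending in $(S,a)$ given $(c,x)$ therefore has the form $w(S,a)\mathbf 1[x_S=a]$. Bayes' rule gives the claim. ∎

**Lemma 2.** *For joint laws $P,Q$ of a pair $(b,x)$,*
$$
\mathbb E_{b\sim P}\,\mathrm{TV}\big(P(x\mid b),Q(x\mid b)\big)\le2\,\mathrm{TV}(P,Q).
$$
*Where $Q(b)=0$, the conditional $Q(x\mid b)$ may be chosen arbitrarily.*

*Proof.* The left side is the distance from $P$ to the law $P(b)Q(x\mid b)$. That law is at distance $\mathrm{TV}(P(b),Q(b))\le\mathrm{TV}(P,Q)$ from $Q$. Apply the triangle inequality. ∎

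**Lemma 3 (No cancellation).** *Suppose the inputs are $(r,\tau)$-local. Fix a state $s$ and put $\mu=\mu_s$. Let $\nu$ be a distribution on explanations with $|v(c)|\le k$ and $\mu([c])>0$. Define*
$$
\tilde\mu=\sum_c\nu(c)\,\mu(\cdot\mid[c]),\qquad
\omega=\Pr_{c,c'\sim\nu}\big[U(c)\cap N(c')\ne\emptyset\big],
$$
*where $c$ and $c'$ are independent. Then every function $\pi$ of the inputs with values in $[0,1]$ satisfies*
$$
\mathbb E_{c\sim\nu}\big|\mu(\pi\mid[c])-\mu(\pi)\big|\le2\,\mathrm{TV}(\mu,\tilde\mu)+k\tau+\sqrt{2\omega}.
$$

*Proof.* For a set $A$ of explanations, define
$$
G_A(x)=\sum_{c\in A}\nu(c)\frac{\mathbf 1[x\in[c]]}{\mu([c])},\qquad D_A=G_A-\nu(A).
$$
Then $\mu(G_A)=\nu(A)$, and every function $f$ satisfies
$$
\mu(fD_A)=\sum_{c\in A}\nu(c)\big(\mu(f\mid[c])-\mu(f)\big).\tag{1}
$$
Fix $A$ and $\lambda>0$. Let $\phi(z)=\min\{1,\max\{0,(z-\nu(A))/\lambda\}\}$ and $F=\phi(G_A)$. The function $\phi$ is nondecreasing and $(1/\lambda)$-Lipschitz.

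**Imposing an explanation cannot lower $F$ by much.** Fix $c'$ in the support of $\nu$. Let
$$
A'=\{c\in A:U(c)\cap N(c')=\emptyset\},\qquad F'=\phi(G_{A'}).
$$
Then $F'\le F$ and $\mu(F-F')\le\nu(A\setminus A')/\lambda$. Since $x_S$ is fixed, $F'$ depends only on inputs outside $N(c')$.

The law $\mu(\cdot\mid[c'])$ is a mixture of laws obtained from $\mu$ by fixing the inputs in $U(c')$. Fix these inputs one at a time. Each step changes the law outside $N(c')$ by at most $\tau$, and there are at most $k$ steps. Hence
$$
\mu(F\mid[c'])\ \ge\ \mu(F'\mid[c'])\ \ge\ \mu(F')-k\tau\ \ge\ \mu(F)-k\tau-\frac{\nu(A\setminus A')}{\lambda}.
$$
Let $\omega_A=\Pr[c\in A,\ c'\notin A,\ U(c)\cap N(c')\ne\emptyset]$. Multiply by $\nu(c')$, sum over $c'\notin A$, and use (1):
$$
\mu(FD_{A^c})\ge-k\tau\,\nu(A^c)-\omega_A/\lambda.\tag{2}
$$

**The total shift bounds the shift of any part.** Since $F\in[0,1]$,
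$$
\mu(FD_A)+\mu(FD_{A^c})=\tilde\mu(F)-\mu(F)\le\mathrm{TV}(\mu,\tilde\mu).
$$
Also $(D_A)_+\le FD_A+\lambda/4$. Indeed, $(D_A)_+$ and $FD_A$ differ only when $0<D_A<\lambda$, where their difference is $D_A-D_A^2/\lambda$. Combining these facts with (2) gives
$$
\mu\big((D_A)_+\big)\le\mathrm{TV}(\mu,\tilde\mu)+k\tau\,\nu(A^c)+\omega_A/\lambda+\lambda/4.\tag{3}
$$

**Applying the bound to the label.** Take $A=\{c:\mu(\pi\mid[c])>\mu(\pi)\}$. By (1),
$$
\mathbb E_{c\sim\nu}\big|\mu(\pi\mid[c])-\mu(\pi)\big|
=\mu(\pi D_A)+\mu\big((1-\pi)D_{A^c}\big)
\le\mu\big((D_A)_+\big)+\mu\big((D_{A^c})_+\big).
$$
Apply (3) to both $A$ and $A^c$. As $\omega_A+\omega_{A^c}\le\omega$, the right side is at most
$$
2\,\mathrm{TV}(\mu,\tilde\mu)+k\tau+\omega/\lambda+\lambda/2.
$$
The infimum over $\lambda>0$ gives the lemma. ∎

### A.2 Proof of Theorem 2 and Corollary 1

**The reader.** Write $\sigma=\mathrm{shift}(e)$. For a state $s=(S,a)$, let $\nu_s$ be the law of $c$ given $\tilde x_S=a$. This is defined whenever $q(x_S=a)>0$. Every possible input lies in the meaning of an explanation that it can produce, so it is also a possible imputation.

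Let $R=\lceil2k/\varepsilon^2\rceil$ and draw $t$ uniformly from $\{0,\dots,R-1\}$. Starting from the empty state, perform $t$ rounds. In a round starting from state $s$, draw $c'\sim\nu_s$ and read $N(c')$. In the final state $s$, output a fresh $\hat c\sim\nu_s$. This reads at most $(R-1)kr\le T$ inputs and makes no use of $\pi$.

**Overlaps become rare.** First run this reader on the imputed input $\tilde x$. By Lemma 1, given that the state after $j$ rounds is $s$,
$$
c\sim\nu_s,\qquad \tilde x\mid c\ \sim\ \mu_s(\cdot\mid[c]).\tag{4}
$$
The same holds for the final state. Let $\omega(s)$ and $\tilde\mu_s$ be the quantities in Lemma 3 for $\nu=\nu_s$.

Given the state, the next sample $c'$ is an independent draw from $\nu_s$. The next round therefore reads a new member of $v(c)$ with probability $\omega(s)$. At most $k$ rounds can do so. If $\tilde s_j$ is the state after $j$ rounds of a run continued for $R$ rounds, then $\sum_{j<R}\mathbb E\,\omega(\tilde s_j)\le k$. The final state $\tilde s=\tilde s_t$ thus satisfies
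$$
\mathbb E\sqrt{2\omega(\tilde s)}\le\sqrt{2k/R}\le\varepsilon.\tag{5}
$$

**The shift stays small after conditioning.** Let $s^*$ be the final state when the reader is run on the real input $x$. By data processing,
$$
\mathrm{TV}\big((\tilde s,\tilde x),(s^*,x)\big)\le\sigma.\tag{6}
$$
Given $\tilde s=s$, the law of $\tilde x$ is $\tilde\mu_s$ by (4). Given $s^*=s$, the law of $x$ is $\mu_s$. Lemma 2 gives $\mathbb E\,\mathrm{TV}(\tilde\mu_{\tilde s},\mu_{\tilde s})\le2\sigma$. Lemma 3 and (5) now yield
$$
\mathbb E\big|\mu_{\tilde s}(\pi\mid[c])-\mu_{\tilde s}(\pi)\big|\le4\sigma+k\tau+\varepsilon.\tag{7}
$$

**Comparing the joint laws.** Given $(c,\tilde s)$, draw $y^\circ\sim\mathrm{Bernoulli}(\mu_{\tilde s}(\pi))$. We pass from $(c,y)$ to $(\hat c,y)$ in three steps.

1. The distance from $(c,y)$ to $(c,\tilde y)$ is $\mathrm{enc}(e)$.
2. By (4), $\tilde y$ has mean $\mu_{\tilde s}(\pi\mid[c])$ given $(c,\tilde s)$. So (7) bounds the distance from $(c,\tilde y)$ to $(c,y^\circ)$.
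3. The pair $(c,y^\circ)$ arises from $\tilde s$ through the kernel $s\mapsto\nu_s\otimes\mathrm{Bernoulli}(\mu_s(\pi))$. The pair $(\hat c,y)$ arises from $s^*$ through the same kernel. By (6), their distance is at most $\sigma$.

The three distances sum to at most $\mathrm{enc}(e)+5\sigma+k\tau+\varepsilon$. ∎

**Proof of Corollary 1.** We use the following result of [19]. If two joint laws of a binary variable and a finite variable are within $\eta\le1/2$ in total variation, then the conditional entropies of the binary variable differ by at most $h(\eta)$. Since $\hat c$ is independent of $y$ given $s^*$,
$$
H(y\mid s^*)\le H(y\mid\hat c)\le H(y\mid c)+h(\eta)\le-\text{EVAL-X}(e)+h(\eta).
$$
The last step is Gibbs' inequality. By Lemma 1, $s^*$ is non-encoding, so its STRIPE-X score is $-H(y\mid s^*)$. ∎

**Latent variables.** Suppose instead that $q(x\mid z)$ is $(r,\tau)$-local for each value of a finite latent variable $z$. Suppose also that some reader recovers $z$ from $T_0$ inputs with error probability $\delta$. Then Theorem 2 holds with budget $T+T_0$ and additional error $\delta$.

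To see this, treat $z$ as an extra input that $e$ does not use. Its imputation is $\tilde z\sim q(z\mid\tilde x)$, so neither $\mathrm{enc}$ nor $\mathrm{shift}$ changes. Start the reader with $z$ already read. The proof applies as written, because it uses locality only for the laws $\mu_s$, which now condition on $z$. Finally, give the reader the estimate of $z$ instead, halting with an arbitrary output at any impossible state. This changes the output with probability at most $\delta$.

### A.3 Proof of Theorem 3

GUIDE-X uses real inputs only after reading them. It is therefore a reader for any imputation model, and it reads at most $(R-1)kr\le T$ inputs. Part (a) follows from Lemma 1.

For part (b), let $P$ be the joint law of $(c,s,x,y)$. Here $c$ is the output of $e$ on the real input, and $s$ is the final state of GUIDE-X run with an independent seed. In state $(S,a)$, GUIDE-X samples explanations from $P(c\mid x_S=a)$. By Lemma 1, this is the conditional law of $c$ given the state. We use it as $\nu$ in Lemma 3. The argument for (5) again gives $\mathbb E\sqrt{2\omega(s)}\le\varepsilon$.

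Define
$$
\Lambda=\mathbb E\,\mathrm{TV}\big(P(x\mid c,s),\ \mu_s(\cdot\mid[c])\big).
$$
Running the same reader on $\tilde x$ gives a triple $(c,\tilde s,\tilde x)$ within $\mathrm{leak}(e)$ of $(c,s,x)$. By Lemma 1, the law of $\tilde x$ given $c$ and $\tilde s=s$ is $\mu_s(\cdot\mid[c])$. Lemma 2 with $b=(c,s)$ gives $\Lambda\le2\,\mathrm{leak}(e)$.

Since $\mu_s=\sum_cP(c\mid s)P(x\mid c,s)$, convexity gives $\mathbb E\,\mathrm{TV}(\mu_s,\tilde\mu_s)\le\Lambda$. By Lemma 3,
$$
\mathbb E\big|P(y=1\mid c,s)-\mu_s(\pi)\big|
\le\Lambda+\mathbb E\big|\mu_s(\pi\mid[c])-\mu_s(\pi)\big|
\le3\Lambda+k\tau+\varepsilon.
$$
Given $s$, the output $\hat c$ has the same law as $c$ and is independent of $y$. The left side is therefore $\mathrm{TV}((s,c,y),(s,\hat c,y))$, which proves the bound.

Now let $e$ be deterministic. For any binary function $f$ of explanations, apply the bound to the label $y=f(e(x))$. Since $y=f(c)$ always holds, $\Pr[f(\hat c)\ne f(c)]$ is at most the bound. Averaging over a uniformly random $f$ turns this probability into $\tfrac12\Pr[\hat c\ne c]$. ∎

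### A.4 Proof of Proposition 1

Suppose $\mathrm{enc}(e)=\mathrm{shift}(e)=0$. On input $x$, draw $c^\circ$ from the law of $c$ given $\tilde x=x$. Since $\tilde x$ and $x$ have the same law, so do $(c^\circ,x)$ and $(c,\tilde x)$. The new method thus has zero leak. Moreover, $(c^\circ,y)$ has the law of $(c,\tilde y)$, which is the law of $(c,y)$.

Conversely, for fixed $q$, both $\mathrm{enc}$ and $\mathrm{shift}$ are determined by the law of $(c,y)$, and both vanish for a method with zero leak.

For deterministic $e$, the law of $x$ given $c$ is $q(\cdot\mid[c])$ conditioned on the event $\{e(x)=c\}$. The distance between a law and its conditioning on an event is the probability of the complementary event. Averaging over $c$ gives the formula for the leak. ∎

## B Constructions and examples

### B.1 Proof of Theorem 1

Call a block *lopsided* if its sum has absolute value at least $k/2$. By Hoeffding's inequality, a fair block is lopsided with probability at most $\beta$. If $k$ of its coins are fixed to a common sign, it fails to be lopsided with probability at most $\exp(-k/8)\le\beta$.

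Let $B_j$ be the event that block $j$ is the only lopsided block. For $\theta\in[0,1]^L$, define $q_\theta$ by keeping the input distribution of $q_1$ and setting
$$
q_\theta(y=1\mid x)=\begin{cases}\theta_j&\text{if }x\in B_j,\\ q_0(y=1\mid x^0)&\text{if }x\notin\bigcup_jB_j.\end{cases}
$$
Then $\mathrm{TV}(q_\theta,q_1)\le L\beta$.

Permuting the coins in block $j$ and flipping all their signs both preserve $q_\theta$ and commute with $e$. These symmetries act transitively on the explanations from block $j$. All such explanations therefore share one face value $f_j(\theta)$ and one posterior, which must be $b_j(\theta)=q_\theta(y=1\mid M=j)$. Both are continuous in $\theta$.

Given the meaning of an explanation from block $j$, the event $B_j$ has probability at least $1-L\beta$. Hence $|f_j(\theta)-\theta_j|\le L\beta$. Since $M$ is independent of the coins, $|b_j(\theta)-p_j|\le L\beta$.

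Every coordinate of the map $\theta\mapsto\theta-f(\theta)+b(\theta)$ is thus within $2L\beta$ of the corresponding $p_j$. By assumption, the map sends $[0,1]^L$ into itself. Brouwer's theorem gives a fixed point, at which $f(\theta)=b(\theta)$. The method $e$ is non-encoding under this $q=q_\theta$. ∎

### B.2 Proof of Proposition 2

In each part, $\mathrm{gap}_T$ is at least the accuracy attainable from $c$ minus the best accuracy attainable by a reader.

**(a)** Let $y$ be the parity of more than $T$ fair bits, and append two fair coins. With probability $\alpha$, select the first coin if $y=0$ and the second if $y=1$. Otherwise select nothing. The selected value is a fair coin independent of the selection, so $\tilde x$ is uniform and the shift is $0$. All face values are $1/2$, so $\mathrm{enc}=\alpha/2$. The explanation gives accuracy $1/2+\alpha/2$, while every reader has accuracy $1/2$.

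**(b)** Apply Theorem 1 to the same parity label, with $L=2$ and with $M$ reporting the parity incorrectly with probability $0.01$. Use the resulting explanation with probability $\alpha$, and select nothing otherwise. This choice is independent of $(x,y)$, so $\mathrm{enc}=0$ and $\mathrm{shift}\le\alpha$. Under $q_1$, the explanation gives accuracy $1/2+0.49\alpha$ and readers have accuracy $1/2$. Passing to $q$ changes each accuracy by at most $2\beta$. So $\mathrm{gap}_T\ge0.49\alpha-4\beta$, which is at least $\alpha/3$ for some $k=O(\log(2/\alpha))$.

**(c)** Let $\alpha=1/(12C)$ and let $n$ be the least odd integer with $n\ge k^2/\alpha^2$. Take $n$ fair $\pm1$ inputs, and let $y$ be their majority. The method chooses a sign and shows $k$ uniformly random inputs of that sign.

At face value, the chosen sign is the majority with a probability $p$ that tends to $\Phi(\alpha)$ as $k\to\infty$, where $\Phi$ is the standard normal distribution function. If one sign occurs fewer than $k$ times, choose the majority sign. This event has vanishing probability. Otherwise choose the majority sign with a fixed probability, set so that its overall probability is $p$. By symmetry, every posterior then equals its face value. Thus $\mathrm{enc}=0$, and the accuracy tends to $\Phi(\alpha)\ge1/2+\alpha/3$.

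To bound the shift, note that the sign and the selection are independent and uniform. Let $J$ be the size of the intersection of two independent selections. Then
$$
1+\chi^2(\tilde x\,\|\,x)=\mathbb E_{c,c'}\frac{q([c]\cap[c'])}{q([c])\,q([c'])}=\tfrac12\mathbb E\,2^J+\tfrac12\Pr[J=0].
$$
Counting common subsets gives $\mathbb E\,2^J\le(1+k/n)^k$, and $\Pr[J=0]\le(1-k/n)^k$. Hence $\chi^2\le\cosh(k^2/n)-1\le\alpha^4$, so $\mathrm{shift}\le\tfrac12\sqrt{\chi^2}\le\alpha^2/2$.

Whichever inputs a reader chooses, the values it sees and the unread values are independent fair signs. Its best prediction is the majority of $\lfloor k^2/4\rfloor$ values. The sum of these values has limiting correlation $\alpha/2$ with the total sum. By the central limit theorem and the Gaussian orthant formula, the reader's accuracy tends to
$$
\frac12+\frac{\arcsin(\alpha/2)}{2\arcsin 1}\le\frac12+\frac\alpha4 .
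$$
Therefore $\mathrm{gap}_{k^2/4}\ge\alpha/12-o(1)$, while $C\cdot\mathrm{shift}\le\alpha/24$. Take $\varepsilon=\alpha/25$.

**(d)** Let $y$ be a fair bit and let $d=r$. One uniformly chosen input equals $2y-1$, and the rest are $0$. Taking every $N_i$ to contain all inputs shows that this distribution is $(r,0)$-local. Select the nonzero input. Its meaning determines $x$, so the leak is $0$ and the accuracy is $1$. A reader with budget $r/2$ finds that input with probability at most $1/2$, so its accuracy is at most $3/4$. ∎

### B.3 Markov chains are local

Let $q(x)\propto\prod_i\varphi_i(x_i)\prod_{i<d}\psi_i(x_i,x_{i+1})$, where $\varphi_i\ge0$ and $\gamma\le\psi_i\le1$ for some $\gamma>0$. Conditioning on the values of any inputs preserves this form.

The transition from $x_i=a$ to $x_{i+1}=b$ has probability proportional to $\psi_i(a,b)\,w(b)$, for a probability vector $w$ that does not depend on $a$. This probability is at least $\gamma\,w(b)$. Each step therefore contracts total variation by a factor of $1-\gamma$, and the same holds in the reverse direction.

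The two sides of $i$ are independent given $x_i$. So any two values of $x_i$ induce laws outside $\{i-m,\dots,i+m\}$ that are within $2(1-\gamma)^m$ of each other. The law without conditioning on $x_i$ is a mixture of these. The chain is thus $(2m+1,\,2(1-\gamma)^m)$-local for every $m$. Choosing $m$ so that $k\tau\le\varepsilon$, Theorem 2 gives error $\mathrm{enc}(e)+5\,\mathrm{shift}(e)+2\varepsilon$ with budget $O\big(k^2\log(2k/\varepsilon)/(\gamma\varepsilon^2)\big)$ for $\varepsilon\le1$.
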